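# A Sharp Weighting Threshold for End-to-End Training of Latent Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which weightings of the diffusion loss allow a latent diffusion prior to be trained jointly with its latents. If the weighting never exceeds the likelihood weighting, then for every decoder and dataset, all stationary prior–posterior pairs are globally optimal. Every other weighting admits, in high dimension, a local minimum at which the latents collapse. Below the threshold and for bounded latents, we prove an extended log-Sobolev inequality without log-concavity, and deduce global convergence in the prior for the gradient flow and its particle approximation. We also obtain dimension-free rates for an alternating scheme.

## 1 INTRODUCTION

A latent diffusion model combines a decoder with a diffusion prior on its inputs. Training the two together (Vahdat et al., 2021) lets the diffusion loss reshape the latents that it is being fitted to. This feedback often causes *latent collapse*, in which all data points receive nearly the same code (Leng et al., 2025; Zhang et al., 2026). Zheng et al. (2026) trace the failure experimentally to an imbalance between the prior loss and the posterior entropy.

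Wang et al. (2025) provide a setting in which this can be studied exactly. Their algorithm, Interacting Particle Latent Diffusion (IPLD), has no encoder and descends a free energy over unrestricted posteriors. Their guarantees assume that the model is strongly log-concave, jointly in the network weights and the latent variable. This rules out multimodal posteriors and spurious minima by hypothesis. The guarantees also do not cover the reweighted loss used in their experiments.

We ask when the joint problem is free of such minima. The answer depends only on how the noise levels are weighted, and the likelihood weighting is exactly the boundary.

**Contributions.**

- **(C1)** Stationary prior–posterior pairs are optimal for all decoders and datasets if and only if the weighting is at most the likelihood weighting. Otherwise, there are collapsed local minima whose suboptimality is linear in the dimension (Theorem 3.2).
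- **(C2)** Below the threshold, the free energy gap is bounded by the posterior sampling error and the score matching error, for any denoiser architecture (Theorem 3.3).
- **(C3)** Hence, if gradient descent can solve score matching on fixed data, the IPLD flow and its projected particle version find the optimal prior for the current decoder (Theorems 3.4 and 3.5). We give a denoiser class that satisfies this premise.
- **(C4)** An alternating scheme converges linearly, in a number of posterior relaxation times that has no explicit dependence on the dimension (Theorem 3.6).

The continuous-time version of IPLD's reweighted loss lies strictly below the threshold. Its $K$-step variational objective lies above it for every $K$.

**Paper structure.** Section 2 defines the weighted free energy. Section 3 states the results, Section 4 compares them with earlier work, and Section 5 discusses their limits. Full proofs are in the supplement.

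**Notation.** The data are $x^1,\dots,x^M$. The latent space $\mathsf Z\subseteq\mathbb R^d$ is closed and convex with nonempty interior. For tuples $q=(q^1,\dots,q^M)$ in $\mathcal P_2(\mathsf Z)^M$, we write
$$\bar q=\frac1M\sum_m q^m,\qquad \mathrm{KL}(q\|p)=\frac1M\sum_m\mathrm{KL}(q^m\|p^m).$$
Joint convexity gives $\mathrm{KL}(\bar q\|\bar p)\le \mathrm{KL}(q\|p)$. The relative Fisher information $I(q\|p)$ is averaged in the same way. A law $p$ satisfies $\mathrm{LSI}(\lambda)$ if $2\lambda\,\mathrm{KL}(\cdot\|p)\le I(\cdot\|p)$.

## 2 PRELIMINARIES

Following Kingma et al. (2021), we index noise levels by their signal-to-noise ratio $r$. The noised latent is $Y_r=rz+\sqrt r\,\xi$, with $\xi\sim\mathcal N(0,I)$. A *denoiser* is a measurable map $D:(0,\infty)\times\mathbb R^d\to\mathsf Z$. A *weighting* is a nonzero finite measure $W$ with compact support in $(0,\infty)$ and total mass $|W|$. The diffusion loss is
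$$\mathcal L_D(z)=\frac12\int\mathbb E\,|z-D(r,rz+\sqrt r\,\xi)|^2\,W(\mathrm dr).$$
The *likelihood weighting* is Lebesgue measure on the range of noise levels in use. We write $W\le\mathrm{Leb}$ if $W$ has a density $w\le1$.

The decoder is Gaussian, with mean $g_\phi(z)$ continuous in $(\phi,z)$. Set
$$V^m_\phi(z)=\frac{|x^m-g_\phi(z)|^2}{2\sigma^2}+\frac a2|z|^2,$$
where $a\ge0$, and $a>0$ if $\mathsf Z$ is unbounded.

### 2.1 The Weighted Free Energy

The training objective is
$$F(D,\phi,q)=\frac1M\sum_m\int\big(\log q^m+V^m_\phi+\mathcal L_D\big)\,\mathrm dq^m .\tag{1}$$
A noise prediction loss $\sum_k c_k\mathbb E|\epsilon-\epsilon_{\theta,k}|^2$ corresponds to $W=\sum_k2c_kr_k\delta_{r_k}$, with $r_k=\bar\alpha_k/(1-\bar\alpha_k)$. Thus, up to constants, (1) includes both the tilted free energy of Wang et al. and its reweighted version, with $\mathsf Z=\mathbb R^d$ and $a=\bar\alpha_K$.

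The tilted posteriors and the negative tilted log-likelihood are
$$\pi^m_{D,\phi}\propto e^{-V^m_\phi-\mathcal L_D},\qquad J(D,\phi)=-\frac1M\sum_m\log\int_{\mathsf Z}e^{-V^m_\phi-\mathcal L_D}\,\mathrm dz .$$
For a latent law $\rho$, let $D_\rho(r,y)=\mathbb E_\rho[Z\mid Y_r=y]$ be its Bayes denoiser. Write $\mathcal L_\rho=\mathcal L_{D_\rho}$ and $G(\rho)=\int\mathcal L_\rho\,\mathrm d\rho$. The score matching error is
$$\mathcal E(D,\rho)=\|D-D_\rho\|_\rho^2,\qquad \|f\|_\rho^2=\frac12\int\mathbb E_\rho|f(r,Y_r)|^2\,W(\mathrm dr).$$
Abbreviate $F(\phi,q)=F(D_{\bar q},\phi,q)$ and $F_\star(\phi)=\inf_{D,q}F(D,\phi,q)$. Whenever $J(D,\phi)<\infty$,
$$J(D,\phi)+\mathrm{KL}(q\|\pi_{D,\phi})=F(D,\phi,q)=F(\phi,q)+\mathcal E(D,\bar q).\tag{2}$$
The first equality is the decomposition of Neal and Hinton (1998). The second is the orthogonality property of conditional expectation.

We call $(D,q)$ *stationary at $\phi$* if $q=\pi_{D,\phi}$ and $\mathcal E(D,\bar q)=0$. By (2), this means that neither $D$ nor $q$ can be improved alone.

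## 3 THE WEIGHTING THRESHOLD

### 3.1 The landscape

Refitting the denoiser rewards the latents for moving. Let $\omega\in[0,\infty]$ be the smallest constant that bounds this reward by the entropic cost of the move:
$$\mathcal E(D_\rho,\rho')\le\omega\,\mathrm{KL}(\rho'\|\rho)\qquad\text{for all }\rho,\rho'\in\mathcal P_2(\mathsf Z).\tag{3}$$

**Proposition 3.1.**

1. If $W$ has density $w$, then $\omega\le\|w\|_\infty$.
2. If $\mathsf Z\subseteq\{|z|\le R\}$ and $W([r,r+\Delta))\le\bar w\Delta$ for all $r\in\mathbb R$, then $\omega\le\bar w(1+2R^2\Delta)$.

The first part follows from Verdú's (2010) formula for mismatched estimation. The second covers fine discrete schedules on bounded latent spaces.

**Theorem 3.2 (Threshold).**

**(a)** Suppose that $\omega\le1$, as holds whenever $W\le\mathrm{Leb}$. For every dataset and every $\phi$, a stationary pair exists. Every stationary pair $(D,q)$ satisfies
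$$F(D',\phi,q')\ge F(D,\phi,q)+(1-\omega)\,\mathrm{KL}(q'\|q)\qquad\text{for all }D',q'.\tag{4}$$

**(b)** Suppose that $W\le\mathrm{Leb}$ fails. There is $c>0$ such that the following holds for all large $d$. Let $\mathsf Z$ contain the ball of radius $\sqrt d$ about the origin, and let $\Phi$ be any compact set of $d\times d$ matrices containing the identity. There are a dataset, a value of $\sigma$, smooth decoders $g_\phi(z)=(\phi z,\psi(z))$ for $\phi\in\Phi$, and a set $\mathcal T$ of triples $(D,\phi,q)$ such that:

1. $\mathcal T$ contains a stationary point that minimizes $F$ over all $D$, all $\phi\in\Phi$, and a weak neighbourhood of its $q$.
2. Throughout $\mathcal T$, we have $\bar q(|z|<1)\ge1-e^{-cd}$ and $F\ge\inf F+cd$, although $g_{I}$ can reproduce every data point exactly.
3. No path leaves $\mathcal T$ if, along it, $q$ is weakly continuous and $F$ is nonincreasing.

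Taking $\Phi=\{I\}$ shows that (b) is an exact converse. The trap also survives training the linear part of the decoder.

*Proof (Sketch).* For (a), moving from $q$ to $q'$ costs $\mathrm{KL}(q'\|q)$, and refitting the denoiser recovers at most a fraction $\omega$ of that cost. For (b), find an interval $[r_1,r_2]$ that $W$ overweights. We place codewords around the origin so that they become identifiable at $r_1$ when fully populated. While they are rare, they are mistaken for the origin until $r_2$. The additional diffusion loss on $[r_1,r_2]$ exceeds the entropy gained by occupying them, so they stay rare. See Appendix B.1. ∎

### 3.2 The gradient flow

In this subsection and the next, $\omega<1$ and $\mathsf Z\subseteq\{|z|\le R\}$. Set
$$\kappa=1-\omega,\qquad A=2R^2|W|,\qquad\chi=e^{2A}.$$

**Theorem 3.3.** For every decoder, denoiser and $q$,
$$J(D,\phi)-F_\star(\phi)\le\frac\chi\kappa\,\mathcal E(D,\bar\pi_{D,\phi}),\tag{5}$$
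$$F(D,\phi,q)-F_\star(\phi)\le\Big(1+\frac{8A\chi}\kappa\Big)\mathrm{KL}(q\|\pi_{D,\phi})+\frac{2\chi}\kappa\,\mathcal E(D,\bar q).\tag{6}$$

Both errors in (6) are measured at the current iterate. To relate them to gradients, let $\vartheta=(\theta,\phi)$ range over a closed convex set $\Theta\times\Phi$. Write $|\nabla^\Theta f|$ for the distance from $-\nabla_\theta f$ to the normal cone of $\Theta$, and define $|\nabla^\Phi f|$ likewise. These are ordinary gradient norms when there are no constraints.

**A1 (Smooth networks).** The map $g_\phi(z)$ is bounded. The maps $g_\phi(z)$ and $D_\theta(r,y)$ are $C^2$ in $(\phi,z)$ and $(\theta,y)$ respectively, with uniformly bounded first and second derivatives.

**A2 (Score matching is solvable).** There are $\mu>0$ and $\varepsilon_0\ge0$ such that, for all $\theta$ and every fixed law $\rho$ on $\mathsf Z$,
$$\mathcal E(D_\theta,\rho)\le\frac1{2\mu}\Big|\nabla^\Theta\!\int\mathcal L_{D_\theta}\,\mathrm d\rho\Big|^2+\varepsilon_0 .$$

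A2 concerns ordinary diffusion training and does not involve the decoder or the data. For every $\varepsilon_0>0$, Lemma A.2 constructs denoisers satisfying both assumptions.

By the Bakry–Émery and Holley–Stroock criteria, every $\pi^m_{D,\phi}$ satisfies $\mathrm{LSI}(\lambda)$ with $\lambda=R^{-2}e^{-1/2-A-\sup V}$. Any larger valid $\lambda$ may be used. Define
$$\Lambda=\min\Big\{\frac{\lambda}{1+8A\chi/\kappa},\ \frac{\kappa\mu}{2\chi}\Big\},\qquad\varepsilon_1=\frac{2\chi\varepsilon_0}\kappa .$$
Since $\chi$ and $\kappa$ do not depend on the denoiser class, $\varepsilon_1$ can be made arbitrarily small. Under A2, (6) becomes an extended log-Sobolev inequality in $(\theta,q)$ with defect $\varepsilon_1$:
$$F-F_\star(\phi)\le\frac{|\nabla^\Theta F|^2+I(q\|\pi_{D_\theta,\phi})}{2\Lambda}+\varepsilon_1.\tag{7}$$

The IPLD flow moves $\vartheta$ by gradient descent and each $q^m$ by the Langevin equation for $\pi^m_{D_\theta,\phi}$. We project the former and reflect the latter at the boundary. Like Wang et al., we consider solutions regular enough to satisfy the dissipation identity
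$$\dot F_t=-|\nabla^\Theta F|^2-|\nabla^\Phi F|^2-I(q_t\|\pi_{D_{\theta_t},\phi_t}).\tag{8}$$

**Theorem 3.4.** Assume A1–A2 and $F_0<\infty$. Let $e_t=F_t-F_\star(\phi_t)$.

**(a)** If the decoder is frozen and $q_\star$ is the optimal tuple, then
$$\kappa\,\mathrm{KL}(q_t\|q_\star)\le e_t\le e^{-2\Lambda t}e_0+\varepsilon_1 .$$

**(b)** If the decoder is trained, then $F_\star$ is differentiable. With $\Gamma=\sup|\nabla_\phi V^m_\phi|$,
$$\frac1T\int_0^Te_t\,\mathrm dt\le\frac{F_0-\inf F}{2\Lambda T}+\varepsilon_1=:E_T,$$
$$\frac1T\int_0^T|\nabla^\Phi F_\star(\phi_t)|^2\,\mathrm dt\le\frac{2(F_0-\inf F)}T+\frac{4\Gamma^2}\kappa E_T .$$

*Proof (Sketch).* Inequality (5) follows from (2), (3) and a change of measure. A Hellinger continuity estimate for $\mathcal E$ gives (6). Combining (7) and (8) gives the rates. See Appendices B.2 and B.3. ∎

### 3.3 Approximating the flow with particles

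For $r\sim W/|W|$ and $\xi\sim\mathcal N(0,I)$, let
$$\hat U^m(\vartheta,z)=V^m_\phi(z)+\tfrac{|W|}2\,|z-D_\theta(r,rz+\sqrt r\,\xi)|^2 .$$
Keep $N\ge1$ particles per data point, and draw $(r,\xi)$ afresh for each particle and step. With $\Pi$ denoting projection and $\zeta_k^{m,n}$ independent standard Gaussians, the updates are
$$\begin{aligned}
\vartheta_{k+1}&=\Pi_{\Theta\times\Phi}\Big(\vartheta_k-\frac\eta{MN}\sum_{m,n}\nabla_\vartheta\hat U^m(\vartheta_k,Z_k^{m,n})\Big),\\
Z^{m,n}_{k+1}&=\Pi_{\mathsf Z}\big(Z_k^{m,n}-h\nabla_z\hat U^m(\vartheta_k,Z_k^{m,n})+\sqrt{2h}\,\zeta_k^{m,n}\big).
\end{aligned}\tag{9}$$
This is full-batch IPLD with sampled noise levels, separate step sizes and projections.

**Theorem 3.5.** Assume A1–A2. For any initialization, $h\le1/2$ and $\eta\le1$,
$$\frac1T\sum_{k<T}\mathbb E\big[J(D_{\theta_k},\phi_k)-F_\star(\phi_k)\big]\le\varepsilon_1+C\Big(\frac1{\eta T}+\big(h\log\tfrac1h\big)^{1/4}+\frac{\eta\log^2(1/h)}{h^2}\Big)^{1/2}.$$
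The constant $C$ is independent of $M,N,T,h,\eta$, and depends on the data only through $\max_m|x^m|$.

*Proof (Sketch).* The parameter update is a stochastic gradient step for $J$ with a small Markovian bias. It finds approximately stationary points, which are approximately optimal in the prior by (5). See Appendix B.4. ∎

### 3.4 A dimension-free rate

An alternating scheme avoids the factor $\chi$. Fix $\phi$ and allow $\mathsf Z$ to be unbounded. Let $q_\star$ be an optimal tuple. In round $k$, choose $D_k$ such that
$$\max\big\{\|D_k-D_{\bar q_k}\|^2_{\bar q_k},\ \|D_k-D_{\bar q_k}\|^2_{\bar q_\star}\big\}\le\varepsilon .$$
Obtain $q^m_{k+1}$ by running the Langevin diffusion for $\pi^m_{D_k,\phi}$ from $q_k^m$ for time $T$.

**Theorem 3.6.** Suppose that each $\pi^m_{D_k,\phi}$ has a positive $C^2$ density and satisfies $\mathrm{LSI}(\lambda)$. Let $f_k=F(D_k,\phi,q_k)-F_\star(\phi)$ and $\Psi_k=f_k+\mathrm{KL}(q_\star\|q_k)$.

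**(a)** If $\kappa=1-\omega>0$ and $T=\lambda^{-1}\log(1+5/\kappa)$, then
$$\Psi_k\le(1-\kappa/2)^k\,\Psi_0+20\varepsilon/\kappa^2 .$$

**(b)** If $\omega\le1$ and $T=\lambda^{-1}\log(1+5n)$, then
$$\frac1n\sum_{k=1}^nf_k\le\frac{3\Psi_0}n+30n\varepsilon .$$

In (a), the running time per round does not depend on the accuracy or on how far $q_k$ is from its target.

*Proof (Sketch).* With exact posteriors and denoisers, (2) and (3) contract $\mathrm{KL}(q_\star\|q_k)$ by the factor $\omega$. Reverse hypercontractivity shows that a short Langevin run preserves most of this contraction. See Appendix B.5. ∎

### 3.5 Practical weightings

The table classifies common losses when the entropy has coefficient one (Appendix A.3). An entropy coefficient $\tau$ replaces $W$ by $W/\tau$.

| Loss | Weighting | $W\le\mathrm{Leb}$? |
|---|---|---|
| Continuous-time variational bound | $w=1$ | Yes, with equality |
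| Simplified loss of Ho et al. (2020), continuous time, linear schedule | $w<1/3$ | Yes |
| Flow matching with uniform times | $w=r^{-1/2}$ | No, if levels $r<1$ are used |
| Any $K$-step loss | Atomic | No, but see Proposition 3.1(2) |

At the threshold, minimizing $J$ nearly maximizes the true likelihood over all priors. Take $\mathsf Z=\mathbb R^d$, $W=\mathrm{Leb}|_{[r_-,r_+]}$ and $a=r_-$. A denoiser $D$ of linear growth generates a prior $p_D$ as follows: draw $Y_{r_-}\sim\mathcal N(0,r_-I)$, solve $\mathrm dY=D(r,Y)\,\mathrm dr+\mathrm dB$, and output a sample from $\mathcal N(Y_{r_+}/r_+,I/r_+)$. Up to a constant, the log-likelihood of a prior $\rho$ is
$$\ell(\rho)=\frac1M\sum_m\log\int e^{-v^m}\,\mathrm d\rho,\qquad v^m=\frac{|x^m-g_\phi|^2}{2\sigma^2}.$$

**Proposition 3.7.** If $\nabla^2v^m\preceq bI$ for all $m$, then every prior $\rho$ supported in $\{|z|\le R\}$ satisfies
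$$\ell(\rho)-\ell(p_D)\le J(D,\phi)-F_\star(\phi)+d\sqrt{\frac{b+r_-}{r_+}}+\frac{r_-R^2}2 .$$

## 4 RELATED WORK

**Interacting Particle Algorithms.** IPLD builds on particle gradient descent (Kuntz et al., 2023). Caprio et al. (2025) introduced the extended log-Sobolev inequality and verified it under strong log-concavity. Caprio and Johansen (2024) used it to analyse EM. We derive it, in the prior and posterior variables, from the form of the diffusion loss. The stationarity argument in Theorem 3.5 uses established tools (Davis and Drusvyatskiy, 2019; De Bortoli et al., 2021; Lamperski, 2021). The new step there is the passage from stationarity to optimality.

**Latent Diffusion Models.** Kingma and Gao (2023) interpret weighted losses for a fixed data distribution. Heek et al. (2026) recommend the likelihood weighting for latent priors because an encoder can hide information at discounted noise levels. Theorem 3.2 supplies the constraint in the other direction. It also makes precise the prior–entropy balance of Zheng et al. (2026): in the worst case, the balance must hold at every noise level.

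**Convex Free Energies.** Chizat et al. (2025) give rates for Wasserstein flows whose free energy is assumed convex, even when the energy alone is not. Their flows use the exact first variation, which here would require the Bayes denoiser at every instant. We characterize when the landscape is benign, and treat learned denoisers and finitely many particles.

**Learning Priors from Indirect Data.** The smoothed likelihood of Eggermont and LaRiccia (1995) is an earlier instance of hidden convexity in prior estimation. Exact nonparametric EM is a mirror descent (Aubin-Frankowski et al., 2022), and Rozet et al. (2024) run EM with diffusion priors. Hosseintabar et al. (2025) prove an $O(1/k)$ rate for EM with conditional diffusions, and a linear rate under identifiability. As in Theorem 3.6, their error is measured under the target law. Theorem 3.6 allows unconverged posterior samplers, and its linear rate comes from the weighting. The change of measure in (5) is modelled on the mismatch arguments for policy gradients (Agarwal et al., 2021).

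## 5 DISCUSSION

For every weighting up to the likelihood weighting, learning the prior together with the latents adds no suboptimal stationary pairs. No other weighting has this property in all dimensions. Below the threshold, the remaining nonconvexity lies in the function $F_\star(\phi)$ of the decoder alone.

We prove stationarity, not global optimality, for the decoder. Theorems 3.3–3.5 need bounded latents, and their constants are exponential in $R^2|W|$. We verify A2 for one approximating class, and it remains an assumption for deep networks. The trap in Theorem 3.2(b) uses a designed decoder and exponentially many data points, and its barrier may be shallow. Finally, we do not analyse the minibatching, preconditioning and noise damping in the practical version of IPLD. Damping the noise lowers the entropy coefficient, so it can move a weighting across the threshold.

## References

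- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Aubin-Frankowski, Korba, Léger (2022). Mirror descent with relative smoothness in measure spaces, with application to Sinkhorn and EM. *NeurIPS*.
- Bakry, Gentil, Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- Borell (1982). Positivity improving operators and hypercontractivity. *Math. Z.*
- Caprio, Johansen (2024). Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality. arXiv:2407.17949.
- Caprio, Kuntz, Power, Johansen (2025). Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities. *JMLR*.
- Chizat, Colombo, Fernández-Real (2025). Convergence of drift-diffusion PDEs arising as Wasserstein gradient flows of convex functions. arXiv:2507.12385.
- Davis, Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*
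- De Bortoli, Durmus, Pereyra, Vidal (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Stat. Comput.*
- Eggermont, LaRiccia (1995). Maximum smoothed likelihood density estimation for inverse problems. *Ann. Statist.*
- Guo, Shamai, Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*.
- Heek, Hoogeboom, Mensink, Salimans (2026). Unified Latents (UL): How to train your latents. arXiv:2602.17270.
- Ho, Jain, Abbeel (2020). Denoising diffusion probabilistic models. *NeurIPS*.
- Hosseintabar, Chen, Daras, Torralba, Daskalakis (2025). DiffEM. arXiv:2510.12691.
- Kingma, Gao (2023). Understanding diffusion objectives as the ELBO with simple data augmentation. *NeurIPS*.
- Kingma, Salimans, Poole, Ho (2021). Variational diffusion models. *NeurIPS*.
- Kuntz, Lim, Johansen (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.
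- Lamperski (2021). Projected stochastic gradient Langevin algorithms for constrained sampling and non-convex learning. *COLT*.
- Leng et al. (2025). REPA-E: Unlocking VAE for end-to-end tuning with latent diffusion transformers.
- Merhav, Guo, Shamai (2010). Statistical physics of signal estimation in Gaussian noise. *IEEE Trans. Inf. Theory*.
- Neal, Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. *Learning in Graphical Models*.
- Rozet, Andry, Lanusse, Louppe (2024). Learning diffusion priors from observations by expectation maximization. arXiv:2405.13712.
- Vahdat, Kreis, Kautz (2021). Score-based generative modeling in latent space. *NeurIPS*.
- Verdú (2010). Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*.
- Wang, Kuntz, Akyildiz (2025). Training latent diffusion models with interacting particle algorithms. arXiv:2505.12412.
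- Zhang et al. (2026). SpeeDiff. arXiv:2610.36419.
- Zheng et al. (2026). GenFirst. arXiv:2608.29335.

# Supplementary Material

## A Derivations

### A.1 Regularity of the Bayes Denoiser

**Lemma A.1.** For every law $\rho$, the map $D_\rho(r,\cdot)$ has linear growth, uniformly for $r$ in compact subsets of $(0,\infty)$. Hence $\mathcal L_\rho$ has at most quadratic growth. If $\rho_n\to\rho$ weakly and $z_n\to z$, then $\mathcal L_{\rho_n}(z_n)\to\mathcal L_\rho(z)$.

*Proof.* Put $u=y/r$. The posterior is proportional to $e^{-r|z-u|^2/2}\rho(\mathrm dz)$. If $\rho(|z|\le b)\ge1/2$, Jensen's inequality gives
$$e^{r|D_\rho(r,y)-u|^2/2}\le\Big(\int e^{-r|z-u|^2/2}\rho(\mathrm dz)\Big)^{-1}\le2e^{r(|u|+b)^2/2}.$$
This proves the growth bound, uniformly over tight families.

If $u_n\to u$, the bounded continuous functions $z\mapsto(1,z)e^{-r|z-u_n|^2/2}$ converge uniformly. Therefore $D_{\rho_n}(r,y_n)\to D_\rho(r,y)$ whenever $y_n\to y$. Dominated convergence finishes the proof. ∎

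By Skorokhod's representation and Fatou's lemma, $G$ is weakly lower semicontinuous. It is continuous on laws supported in a fixed ball.

Up to a constant, $F(\phi,q)$ is the averaged relative entropy with respect to the law proportional to $e^{-a|z|^2/2}\mathbf 1_{\mathsf Z}$, plus nonnegative lower semicontinuous terms. Its sublevel sets are therefore compact when $\phi$ ranges over a compact set. They consist of laws with finite second moments.

### A.2 Proof of Proposition 3.1

Assume $\mathrm{KL}(\rho'\|\rho)<\infty$. Let $Y_r=rZ+B_r$, where $Z\sim\rho'$ and $B$ is an independent Brownian motion. Put
$$D=D_\rho(r,Y_r),\qquad D'=D_{\rho'}(r,Y_r),\qquad m(r)=\tfrac12\mathbb E|D'-D|^2,$$
so that $\mathcal E(D_\rho,\rho')=\int m\,\mathrm dW$. By the innovations theorem, $\mathrm dY=D'\,\mathrm dr+\mathrm dB'$ for a Brownian motion $B'$ in the filtration of $Y$.

Under the prior $\rho$, the density of $Y_r$ relative to $\mathcal N(0,rI)$ is $l_\rho(r,y)=\int e^{z\cdot y-r|z|^2/2}\rho(\mathrm dz)$. Itô's formula gives $\mathrm d\log l_\rho=D\cdot\mathrm dY-\frac12|D|^2\mathrm dr$, and so
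$$\mathrm d\log(l_{\rho'}/l_\rho)=(D'-D)\cdot\mathrm dB'+\tfrac12|D'-D|^2\,\mathrm dr .$$
By Lemma A.1, the stochastic integral is a martingale on compact subintervals of $(0,\infty)$. Thus $\int_s^tm\,\mathrm dr$ is the increase from $s$ to $t$ in the relative entropy between the two laws of $Y_r$. Data processing yields
$$\int_0^\infty m(r)\,\mathrm dr\le\mathrm{KL}(\rho'\|\rho).\tag{10}$$
This is the half of Verdú's formula that we need, and it proves part 1.

For part 2, let $\Sigma,\Sigma'$ be the posterior covariances under $\rho,\rho'$. Both are at most $R^2I$. Itô's formula gives $\mathrm dD=\Sigma(\mathrm dY-D\,\mathrm dr)$, whence
$$\mathrm d(D'-D)=(\Sigma'-\Sigma)\,\mathrm dB'-\Sigma(D'-D)\,\mathrm dr .$$
It follows that $\dot m\ge-2R^2m$. Using $1-e^{-x}\ge x/(1+x)$, we get
$$m(s)\le\frac{1+2R^2\Delta}{\Delta}\int_s^{s+\Delta}m(r)\,\mathrm dr .$$
Integrate against $W(\mathrm ds)$, then apply Fubini's theorem and (10). ∎

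### A.3 Denoiser Classes and Weightings

**Lemma A.2.** If $\mathsf Z$ is bounded, then for every $\varepsilon_0>0$ there are denoisers $D_\theta=\sum_{i=1}^p\varphi_i(r,y)\theta_i$, with $\Theta=\mathsf Z^p$, that satisfy A2 and the denoiser conditions in A1.

*Proof.* The derivatives of $D_\rho$ in $y$ and $r$ are the posterior covariances $\mathrm{Cov}(Z,Z)$ and $-\frac12\mathrm{Cov}(Z,|Z|^2)$. They are bounded uniformly in $\rho$. The laws of $Y_r$, for $r\in\operatorname{supp}W$, are uniformly tight.

Choose a smooth partition of unity whose first $p-1$ members have small compact supports and sum to one on $\operatorname{supp}W\times\{|y|\le b\}$. For $i<p$, let $\theta_i$ be a value of $D_\rho$ on the support of $\varphi_i$. For large $b$ and small enough supports, this gives $\min_\theta\mathcal E(D_\theta,\rho)\le\varepsilon_0/2$ for every $\rho$.

The risk is convex in $\theta$. Writing $s$ for its projected gradient norm,
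$$\mathcal E(D_\theta,\rho)\le s\operatorname{diam}\Theta+\frac{\varepsilon_0}2\le\frac{s^2(\operatorname{diam}\Theta)^2}{2\varepsilon_0}+\varepsilon_0 .\qquad∎$$

**The simplified loss.** Let $\bar\alpha(t)=\exp(-\int_0^t\beta)$ with $\beta(t)=0.1+19.9t$. This is the continuous version of the schedule used by Wang et al. We have $|\dot r|=\beta r/(1-\bar\alpha)$, so the loss $\int_{t_0}^1\mathbb E|\epsilon-\epsilon_\theta|^2\,\mathrm dt$, with $t_0>0$, has $w=2(1-\bar\alpha)/\beta$. Since $1-e^{-x}\le\sqrt x$ and $\int_0^t\beta\le\beta(t)^2/39.8$, we obtain $w\le2/\sqrt{39.8}<1/3$.

**Flow matching.** For $z_t=tz+(1-t)\xi$, the squared velocity error is $|z-D|^2/(1-t)^2$ and $r=t^2/(1-t)^2$. Changing variables gives $w=(1-t)/t=r^{-1/2}$.

## B Proofs of Theoretical Results

### B.1 Proof of Theorem 3.2

**Part (a).** By Appendix A.1, $F(\phi,\cdot)$ has a minimizer $q_\star$. By (2), the pair $(D_{\bar q_\star},q_\star)$ minimizes $F(\cdot,\phi,\cdot)$ and is stationary.

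Let $(D,q)$ be any stationary pair. Since $Y_r$ has a positive density, $\mathcal L_D=\mathcal L_{\bar q}$, which has at most quadratic growth. We may assume $F(\phi,q')<\infty$. Then $F(D,\phi,q')<\infty$, and (2) gives
$$F(\phi,q')=J(D,\phi)+\mathrm{KL}(q'\|q)-\mathcal E(D_{\bar q},\bar q'),$$
with all terms finite. Now use $J(D,\phi)=F(D,\phi,q)$, inequality (3), and $F(D',\phi,q')\ge F(\phi,q')$. ∎

**Part (b).** The construction uses the abrupt drop in the estimation error of a code at its decoding threshold (see Merhav et al., 2010).

*Step 1: parameters.* Some compact interval $[s_1,s_2]\subset(0,\infty)$, possibly a point, has $W$-measure greater than its length. Choose $0<r_1<s_1$ and $r_2>s_2$ so that
$$5\delta:=W([s_1,s_2])-(r_2-r_1)>0 .$$
Put $\alpha_1=W((0,s_1))$ and $\alpha_2=W((0,s_2])$. Fix $\gamma\in(0,1/2)$ with
$$(1-\gamma)^2\alpha_2\ge\alpha_2-\delta,\qquad(1-2\gamma)^2s_1>r_1 .$$
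Set
$$S=d\min\Big\{\frac14,\frac{\gamma^2}{5r_1}\Big\},\qquad M=\lceil e^{r_1S}\rceil,\qquad\tau=e^{-r_2S}.$$
Then $M\tau$ is exponentially small in $d$. Below, $o(1)$ refers to $d\to\infty$.

Two independent uniform sign vectors have normalized inner product above $\gamma$ with probability at most $e^{-\gamma^2d/2}$. By a union bound, for large $d$ there are $z_1,\dots,z_M$ with
$$|z_j|^2=2S,\qquad z_i\cdot z_j\le2\gamma S\quad(i\ne j).$$
Let $z_0=0$, and let $U_j$ be the open unit ball about $z_j$. For large $d$, these balls lie in $\mathsf Z$ and have disjoint closures.

*Step 2: a fully populated code is cheap.* Let $\rho_{\rm c}$ be uniform on $z_1,\dots,z_M$. We claim that
$$G(\rho_{\rm c})\le(\alpha_1+o(1))S.\tag{11}$$
For $r<s_1$, use the denoiser $0$, which contributes $\alpha_1S$. For $r\ge s_1$, output the codeword maximizing $z_j\cdot Y_r$. If $Z=z_m$, an error requires either $\sqrt r\,z_m\cdot\xi\le-2\gamma rS$, or $\sqrt r\,z_j\cdot\xi\ge2(1-2\gamma)rS$ for some $j\ne m$. The probability of this is at most
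$$e^{-\gamma^2rS}+Me^{-(1-2\gamma)^2rS}=o(1),$$
uniformly in $r\ge s_1$. The squared error never exceeds $8S$, so (11) follows.

*Step 3: rare codewords are expensive.* Let $\rho=\sum_{j\ge0}p_j\delta_{z_j}$ with $p_j\le\tau$ for all $j\ge1$. We claim that, uniformly in such $\rho$,
$$\mathcal L_\rho(0)=o(1),\qquad\mathcal L_\rho(z_j)\ge(\alpha_2-\delta-o(1))S\quad(j\ge1).\tag{12}$$
For large $d$, $p_0\ge1/2$. Comparison with the denoiser $0$ gives $p_0\mathcal L_\rho(0)\le G(\rho)\le|W|SM\tau$, which proves the first claim.

At $y=rz_j+\sqrt r\,\xi$, the posterior probability $P_j$ of $z_j$ satisfies
$$P_j\le\frac{p_j}{p_0}e^{z_j\cdot y-rS}\le2e^{-(r_2-r)S+\sqrt r\,z_j\cdot\xi}.$$
Since $z_j\cdot\xi\sim\mathcal N(0,2S)$, this tends to zero in probability, uniformly for $r\le s_2$. Moreover, $z_j\cdot D_\rho(r,y)\le2S(P_j+\gamma)$, so
$$|z_j-D_\rho(r,y)|^2\ge2S(1-\gamma-P_j)_+^2 .$$
Integrating over $r\le s_2$ proves the second claim.

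*Step 4: the model.* Fix a large $d$. Take $x^m=(z_m,0)$, $\sigma^{-2}=4r_1$ and $\psi=H\psi_0$, where $H$ will be large. Choose $\psi_0\ge0$ smooth, equal to $1$ outside a compact set, zero only at $z_0,\dots,z_M$, and equal to $c_j|z-z_j|^2$ near $z_j$. Define
$$\nu_H\propto e^{-2r_1H^2\psi_0^2-a|z|^2/2}\,\mathbf 1_{\mathsf Z},\qquad v^m_\phi(z)=2r_1|\phi z-z_m|^2 .$$
After subtracting the same constant from $F$ and $J$,
$$F(\phi,q)=\frac1M\sum_m\Big[\mathrm{KL}(q^m\|\nu_H)+\int v_\phi^m\,\mathrm dq^m\Big]+G(\bar q).$$
By Laplace's method, $\nu_H\to\nu=\sum_j\nu_j\delta_{z_j}$ as $H\to\infty$, where $\nu_j\propto c_j^{-d/2}e^{-a|z_j|^2/2}$. Choose the $c_j>0$ so that
$$\nu_j/\nu_0=e^{(\alpha_1+2\delta-4r_1)S}\qquad(j\ge1).$$

Put $f_0=4r_1S-\log\nu_0$. The choice $\phi=I$ and $q^m=\nu_H(\cdot\mid U_m)$, together with (11), gives
$$\limsup_{H\to\infty}\ \inf F\le-\log\nu_1+G(\rho_{\rm c})\le f_0-(2\delta-o(1))S.\tag{13}$$

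For $\rho$ as in Step 3 and any $\phi$, define the posterior odds
$$t_{mj}=\frac{\nu_je^{-v^m_\phi(z_j)-\mathcal L_\rho(z_j)}}{\nu_0e^{-v^m_\phi(0)-\mathcal L_\rho(0)}}
=e^{(\alpha_1+2\delta)S-v_\phi^m(z_j)+\mathcal L_\rho(0)-\mathcal L_\rho(z_j)} .$$
Distinct codewords are at least $\sqrt{2S}$ apart. Hence, for each $j$, we have $v^m_\phi(z_j)\ge r_1S$ for all but at most one $m$. This gives $M^{-1}\sum_me^{-v_\phi^m(z_j)}\le2e^{-r_1S}$. Using (12) and $\alpha_2-\alpha_1=5\delta+r_2-r_1$,
$$\frac1M\sum_mt_{mj}\le\tau e^{-(2\delta-o(1))S}\le\frac\tau4\qquad(j\ge1).\tag{14}$$

*Step 5: a constrained minimizer is interior.* The set
$$\mathcal K=\{q:\bar q(U_j)\le\tau\text{ for all }j\ge1\}$$
is weakly closed. Let $(\phi_H,q_H)$ be any minimizer of $F(\phi,q)$ over $\Phi\times\mathcal K$, with value $f_H$.

Testing with $q^m=\nu_H(\cdot\mid U_0)$ shows that $f_H$ is bounded as $H\to\infty$, and hence so is $\mathrm{KL}(\bar q_H\|\nu_H)$. The entropy inequality gives tightness. Every sequence $H\to\infty$ therefore has a subsequence along which $\phi_H\to\phi$ and $\bar q_H\to\rho$. By lower semicontinuity, $\rho\ll\nu$ and $\rho(U_j)\le\tau$ for $j\ge1$. Thus $\rho$ is as in Step 3.

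Let $D_H=D_{\bar q_H}$ and $\pi_H=\pi_{D_H,\phi_H}$. By Lemma A.1 and bounded convergence, $\pi^m_H$ converges to the law on $z_0,\dots,z_M$ with weights proportional to $(1,t_{m1},\dots,t_{mM})$. By (14), $\pi_H\in\mathcal K$ eventually. Consequently,
$$F(D_H,\phi_H,q_H)=f_H\le F(\phi_H,\pi_H)\le J(D_H,\phi_H).$$
Identity (2) forces $q_H=\pi_H$. Thus $(D_H,q_H)$ is stationary, and
$$f_H\to f_0+\mathcal L_\rho(0)-\frac1M\sum_m\log\Big(1+\sum_{j\ge1}t_{mj}\Big)\ge f_0-\frac{M\tau}4 .$$

The sequence and the minimizers were arbitrary. By (13), we can therefore fix $H$ so that $f_H\ge\inf F+\delta S$, and every constrained minimizer is stationary and satisfies
$$\bar q(\overline{U_j})<\tau/2\quad(j\ge1),\qquad\bar q(U_0)>1-M\tau.\tag{15}$$
These conditions define a weakly open subset of $\mathcal K$. This proves local minimality.

*Step 6: trapping.* By compactness of sublevel sets, there is $\varepsilon>0$ such that (15) holds whenever $q\in\mathcal K$ and $F(\phi,q)\le f_H+\varepsilon$. Set
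$$\mathcal T=\{(D,\phi,q):\phi\in\Phi,\ q\in\mathcal K,\ F(D,\phi,q)\le f_H+\varepsilon\}.$$
Properties 1 and 2 hold for a suitable $c>0$ depending only on $W$.

Consider a path as in property 3 that starts in $\mathcal T$. The set of times at which $q_t\in\mathcal K$ is closed. It is also open, because (15) holds at each such time. It therefore contains all times. ∎

### B.2 Proof of Theorem 3.3

Write $\pi=\pi_{D,\phi}$ and $K=\mathrm{KL}(q_\star\|\pi)$. Every diffusion loss takes values in $[0,A]$, and $q_\star=\pi_{D_{\bar q_\star},\phi}$. Hence $q^m_\star\le\chi\pi^m$. By (2), the triangle inequality and (3),
$$J(D,\phi)-F_\star(\phi)+K=\|D-D_{\bar q_\star}\|^2_{\bar q_\star}\le\Big(\sqrt{\chi\,\mathcal E(D,\bar\pi)}+\sqrt{\omega K}\Big)^2\le\frac\chi\kappa\mathcal E(D,\bar\pi)+K .$$
The last step is Cauchy–Schwarz with $\kappa+\omega=1$. This proves (5).

We next show that, for densities $\rho,\rho'$,
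$$\Big(\sqrt{\mathcal E(D,\rho)}-\sqrt{\mathcal E(D,\rho')}\Big)^2\le4A\int(\sqrt\rho-\sqrt{\rho'})^2\le4A\,\mathrm{KL}(\rho'\|\rho).\tag{16}$$
Fix $(r,y)$ and put $e(z)=z-D(r,y)$, so that $|e|\le2R$. For nonzero $f\in L^2(\mathsf Z)$, let $Q(f)=\int ef^2/\|f\|_2$. With $\hat f=f/\|f\|_2$, the derivative of $Q$ in direction $u$ is
$$\int e\,\hat f\,\big(2u-\langle\hat f,u\rangle\hat f\big),$$
whose norm is at most $4R\|u\|_2$. Thus $Q$ is $4R$-Lipschitz on the convex set of nonzero nonnegative functions.

Let $p_r(y\mid z)$ be the density of $Y_r$ given $z$, and let $f_\rho=\sqrt{\rho\,p_r(y\mid\cdot)}$. Then
$$\mathcal E(D,\rho)=\frac12\iint|Q(f_\rho)|^2\,\mathrm dy\,W(\mathrm dr).$$
The reverse triangle inequality and $\int p_r(y\mid z)\,\mathrm dy=1$ give the first bound in (16). The second is the usual comparison of Hellinger distance with relative entropy.

It follows that $\mathcal E(D,\bar\pi)\le2\mathcal E(D,\bar q)+8A\,\mathrm{KL}(q\|\pi)$. Combining this with (5) and (2) proves (6). ∎

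### B.3 Proof of Theorem 3.4

By (7) and (8),
$$\dot F_t\le-2\Lambda(e_t-\varepsilon_1).$$
Grönwall's lemma and (4) give (a). Integration gives the first bound in (b).

Fix $\phi$ with optimal tuple $q_\star$, and let $\mathsf g(q)=M^{-1}\sum_m\int\nabla_\phi V^m_\phi\,\mathrm dq^m$. Pinsker's inequality gives
$$|\mathsf g(q)-\mathsf g(q_\star)|^2\le2\Gamma^2\,\mathrm{KL}(q\|q_\star).$$
By A1, $F(\phi+u,q)=F(\phi,q)+\mathsf g(q)\cdot u+O(|u|^2)$, uniformly in $q$. Together with (4), this yields
$$F_\star(\phi+u)\ge F_\star(\phi)+\mathsf g(q_\star)\cdot u+\inf_{K\ge0}\big(\kappa K-\Gamma|u|\sqrt{2K}\big)-O(|u|^2).$$
The infimum equals $-\Gamma^2|u|^2/(2\kappa)$. Taking $q=q_\star$ gives the matching upper bound, so $\nabla F_\star(\phi)=\mathsf g(q_\star)$.

Applying (4) once more,
$$|\nabla^\Phi F_\star(\phi_t)|^2\le2|\nabla^\Phi F|^2+4\Gamma^2e_t/\kappa .$$
Integrate and use (8). ∎

### B.4 Proof of Theorem 3.5

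Write $U^m=\mathbb E\hat U^m=V^m_\phi+\mathcal L_{D_\theta}$, and index $J$ and $\pi$ by $\vartheta$. By A1, $\hat U^m$ and its first two derivatives are uniformly bounded. The same holds for $J$, and
$$\nabla J(\vartheta)=\frac1M\sum_m\int\nabla_\vartheta U^m(\vartheta,\cdot)\,\mathrm d\pi^m_\vartheta .$$

*Mixing.* Let $P^m_\vartheta$ be the particle kernel in (9) with frozen parameters. We use Theorem 1 of Lamperski (2021). It concerns projected Langevin chains on a compact convex body, driven by i.i.d. unbiased stochastic gradients that are Lipschitz, have bounded mean, and have uniformly sub-Gaussian noise. For $h\le1/2$ and $t\ge4$, it bounds the 1-Wasserstein distance as
$$\mathcal W_1\big(\delta_z(P_\vartheta^m)^t,\pi_\vartheta^m\big)\le c_1e^{-c_0ht}+c_2(h\log t)^{1/4}.$$
The positive constants depend only on the body, the dimension and the gradient bounds, so they are uniform in $z,m,\vartheta$. For $t=\max\{4,\lceil\log(1/h)/(c_0h)\rceil\}$, the right side is at most $Cb_h$, where $b_h=(h\log(1/h))^{1/4}$.

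Conditioning on $(r,\xi)$ and comparing Gaussians gives
$$\|P^m_\vartheta(z,\cdot)-P^m_{\vartheta'}(z,\cdot)\|_{\rm TV}\le C|\vartheta-\vartheta'|.$$
The parameters move by at most $Ct\eta$ in $t$ steps. Replace the last $t$ kernels, one at a time, by $P^m_{\vartheta_{k-t}}$. For any function $f$ that is bounded by one, 1-Lipschitz and determined by the history $\mathcal F_{k-t}$, this gives
$$\Big|\mathbb E[f(Z_k^{m,n})\mid\mathcal F_{k-t}]-\int f\,\mathrm d\pi^m_{\vartheta_{k-t}}\Big|\le C(b_h+t^2\eta).\tag{17}$$

*Descent.* We use the Moreau envelope argument of Davis and Drusvyatskiy (2019). Let $L>0$ bound $|\nabla J|$ and $\|\nabla^2J\|$. Define
$$\tilde J(\vartheta)=\min_{\vartheta'\in\Theta\times\Phi}\big\{J(\vartheta')+L|\vartheta'-\vartheta|^2\big\},$$
and write the minimizer as $\vartheta+u(\vartheta)$. The objective is $L$-strongly convex, so $u$ is 3-Lipschitz. From $L|u|^2\le J(\vartheta)-J(\vartheta+u)$, we obtain
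$$|u|\le1,\qquad u\cdot\nabla J(\vartheta)\le-\tfrac L2|u|^2 .$$

Let $u_k=u(\vartheta_k)$, and let $\hat{\mathsf g}_k$ be the averaged parameter gradient in (9). Since projection is nonexpansive,
$$\tilde J(\vartheta_{k+1})\le\tilde J(\vartheta_k)+2L\eta\,u_k\cdot\hat{\mathsf g}_k+C\eta^2 .$$
For $k\ge t$, first average over the fresh $(r,\xi)$. Then replace $\vartheta_k$ by $\vartheta_{k-t}$, apply (17), and change back. Each replacement costs at most $Ct\eta$, so
$$\mathbb E[u_k\cdot\hat{\mathsf g}_k]\le-\tfrac L2\mathbb E|u_k|^2+C(b_h+t^2\eta).$$
We may assume $t\eta\le1$, because otherwise the theorem follows from the boundedness of $J-F_\star$. The first $t$ steps then contribute at most $t/T\le1/(\eta T)$ to the average of $|u_k|^2$. Summing gives
$$\frac1T\sum_{k<T}\mathbb E|u_k|^2\le C\Big(\frac1{\eta T}+b_h+t^2\eta\Big).\tag{18}$$

*Optimality.* At $\vartheta'=\vartheta_k+u_k$, the first-order condition gives $|\nabla^\Theta J(\vartheta')|\le2L|u_k|$. The gradient $\nabla_\theta J(\vartheta')$ is the score matching gradient for the fixed law $\bar\pi_{\vartheta'}$. By A2 and (5),
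$$J(\vartheta')-F_\star(\phi')\le C|u_k|^2+\varepsilon_1 .$$
Both $J$ and $F_\star$ are Lipschitz, so $J(\vartheta_k)-F_\star(\phi_k)\le C|u_k|+\varepsilon_1$. Apply Cauchy–Schwarz and (18). ∎

### B.5 Proof of Theorem 3.6

We use reverse hypercontractivity (Borell, 1982; Bakry et al., 2014, Section 5.2). If $\pi$ satisfies $\mathrm{LSI}(\lambda)$, its Langevin semigroup obeys $\|P_Tf\|_{L^{p'}(\pi)}\ge\|f\|_{L^p(\pi)}$ for all $f\ge0$, whenever $p'<p<1$ and $e^{2\lambda T}\ge(1-p')/(1-p)$.

**Lemma B.1.** Let $\pi$ satisfy $\mathrm{LSI}(\lambda)$, and let $\rho_T$ be the Langevin evolution of $\rho_0$ for time $T=\lambda^{-1}\log(1+1/\delta)$. For every law $\rho'$,
$$\mathrm{KL}(\rho'\|\rho_T)\le(1+\delta)\,\mathrm{KL}(\rho'\|\pi)+\delta\,\mathrm{KL}(\rho_0\|\pi).$$

*Proof.* Assume that the right side is finite. Put $f=\mathrm d\rho_0/\mathrm d\pi$, $p=1/(1+\delta)$ and $p'=-1/\delta$. The Donsker–Varadhan inequality and reverse hypercontractivity give
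$$-\int\log P_Tf\,\mathrm d\rho'\le\delta\,\mathrm{KL}(\rho'\|\pi)-\log\|P_Tf\|_{p'}\le\delta\,\mathrm{KL}(\rho'\|\pi)-\log\|f\|_p .$$
By Jensen's inequality,
$$-\log\|f\|_p=-\frac1p\log\int f^{p-1}\,\mathrm d\rho_0\le\delta\,\mathrm{KL}(\rho_0\|\pi).$$
Adding $\mathrm{KL}(\rho'\|\pi)$ proves the claim. ∎

Assume $\Psi_0<\infty$, and let $T=\lambda^{-1}\log(1+1/\delta)$ with $\delta\le1/5$. Write
$$\pi_k=\pi_{D_k,\phi},\qquad a_k=\mathrm{KL}(q_\star\|q_k),\qquad j_k=J(D_k,\phi)-F_\star(\phi)\ge0 .$$
By (2), $\mathrm{KL}(q_k\|\pi_k)\le f_k$. By (2) and (3),
$$\mathrm{KL}(q_\star\|\pi_k)+j_k=\mathcal E(D_k,\bar q_\star)\le(\sqrt\varepsilon+\sqrt{\omega a_k})^2\le(1+\delta)\big(\omega a_k+\varepsilon/\delta\big).$$
Lemma B.1, averaged over $m$, therefore yields
$$a_{k+1}\le(1+\delta)^2\big(\omega a_k+\varepsilon/\delta\big)-j_k+\delta f_k .$$
During the round, relative entropy to $\pi_k$ decays by the factor $e^{-2\lambda T}\le\delta^2$. Hence
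$$f_{k+1}\le F(D_k,\phi,q_{k+1})-F_\star(\phi)+\varepsilon\le j_k+\delta^2f_k+\varepsilon .$$
Adding the two bounds cancels $j_k$:
$$a_{k+1}+f_{k+1}\le(1+\delta)^2\omega\,a_k+\tfrac12f_k+2\varepsilon/\delta.\tag{19}$$

For (a), take $\delta=\kappa/5$. Then $(1+\delta)^2\omega\le1-\kappa/2$, so $\Psi_{k+1}\le(1-\kappa/2)\Psi_k+10\varepsilon/\kappa$. Iterate.

For (b), take $\delta=1/(5n)$ and set $X_k=a_k+\frac12f_k+\frac12\sum_{i=1}^kf_i$. By (19), $X_{k+1}\le(1+\delta)^2X_k+10n\varepsilon$. Since $(1+\delta)^{2n}\le3/2$, we get $X_n\le\frac32(\Psi_0+10n^2\varepsilon)$, which gives the claim. ∎

### B.6 Proof of Proposition 3.7

Put $C_0=\frac d2\log(2\pi e/r_+)$. Apply the variational bound to $p_D(z)$, using the path $Y_r=rz+B_r$ as the variational law. The initial law contributes $r_-|z|^2/2$, Girsanov's theorem gives $\mathcal L_D(z)$, and the output kernel contributes $C_0$. Thus
$$-\log p_D(z)\le\tfrac a2|z|^2+\mathcal L_D(z)+C_0,$$
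and so $-\ell(p_D)\le J(D,\phi)+C_0$.

Let $\rho^m$ be the posteriors under $\rho$, with average $\bar\rho$. Then
$$-\ell(\rho)=\frac1M\sum_m\Big[\int v^m\mathrm d\rho^m+\mathrm{KL}(\rho^m\|\rho)\Big]\ge\frac1M\sum_m\Big[\int v^m\mathrm d\rho^m+\mathrm{KL}(\rho^m\|\bar\rho)\Big].$$
Set $q^m=\rho^m*\mathcal N(0,sI)$, and let $\mathsf h$ denote differential entropy. The Hessian bound and data processing give
$$F(\phi,q)\le-\ell(\rho)+\frac{(b+r_-)sd}2+\frac{r_-R^2}2+G(\bar q)-\mathsf h(\bar q).$$

The identity of Guo et al. (2005) states that the mutual information between $Z$ and $Y_{r_+}$ equals $\frac12\int_0^{r_+}\mathbb E|Z-D_{\bar q}(r,Y_r)|^2\,\mathrm dr$ for $Z\sim\bar q$. Therefore
$$G(\bar q)\le\mathsf h\big(\bar q*\mathcal N(0,I/r_+)\big)-C_0 .$$
The Fisher information of $\bar q$, and of each further Gaussian smoothing of it, is at most $d/s$. De Bruijn's identity then gives $G(\bar q)-\mathsf h(\bar q)\le d/(2sr_+)-C_0$.

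Taking $s=((b+r_-)r_+)^{-1/2}$ yields
$$F_\star(\phi)+C_0\le-\ell(\rho)+d\sqrt{\frac{b+r_-}{r_+}}+\frac{r_-R^2}2 .$$
Combine this with the bound on $-\ell(p_D)$. ∎
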